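# Implicit Co-regularization in Vertical Federated Learning via Compressed Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback lets vertical federated learning reach the uncompressed training loss with compressed messages. We ask whether it also reaches the uncompressed *model*. For the EF-VFL method of Valdeira et al. (2024), it does not. We study least squares with any number of clients and independent scaled unbiased compressors, such as stochastic quantization. With stepsize $\eta$ and compression parameter $\alpha$, EF-VFL converges almost surely to a global minimizer. The mean of this limit is exactly the solution that minimizes the squared parameter norm plus a penalty on disagreement between clients, with weight proportional to $\tau=\eta(1-\alpha)/\alpha$. If every client can interpolate, increasing $\tau$ moves this solution from the jointly trained model to the average of separately trained models. The whole path is reachable: we prove linear convergence at a stepsize independent of $\alpha$, whereas the existing analysis requires a stepsize proportional to $\alpha$. That restriction is necessary with top-$k$ sparsification, shared randomness, or private labels. A local correction removes it for private labels and every smooth convex loss. In a solvable example, quantization raises the limiting test error of $K$ clients from $0$ to $(1-1/K)^2$, or lowers it from $1$ to $1/K^2$, at zero training loss.

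## 1 Introduction

In vertical federated learning (VFL), $K$ clients hold different features of the same samples. Client $k$ has parameters $x_k$ and computes a representation $H_k(x_k)$ of its data. A server combines the representations, and the goal is to minimize

$$f(x)=\Phi\big(H_1(x_1),\dots,H_K(x_K)\big).$$

Sending the representations in every round is expensive. Castiglia et al. (2022) compress them directly, and their guarantee needs the compression error to vanish. Valdeira et al. (2024) introduce EF-VFL, which tracks each representation by a surrogate updated with compressed differences. They prove convergence at a fixed compression level.

Their method has two versions. With public labels, a client evaluates the loss derivative at its own *exact* representation and the other clients' surrogates. With private labels, only surrogates are used. The two versions receive the same guarantees up to constants.

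Those guarantees concern the training objective. An overparameterized model has many minimizers, which can predict very differently. Moreover, under public labels, each client descends a slightly different objective. This raises the following question:

> *Which minimizer does EF-VFL select, and what is the effect of letting each client use its own exact representation?*

### 1.1 Our contributions

We answer this question for linear local models with the squared loss and full-batch gradients, and give extensions beyond that setting.

- **We identify the implicit bias.** The mean limit of public-label EF-VFL is
$$x_\tau=\operatorname*{argmin}_{x\in\operatorname{argmin}f}\Big\{\|x\|^2+\frac{\tau}{K}\sum_{j<k}\|H_j(x_j)-H_k(x_k)\|^2\Big\},\qquad \tau=\frac{\eta(1-\alpha)}{\alpha}.\tag{1}$$
The formula is exact at finite stepsize. We also bound the fluctuations (Theorem 2), treat nearly linear networks (Theorem 5), and compute the effect on test error (Section 5).

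- **We remove the compression level from the stepsize.** The unmodified method converges linearly for all $\eta\le1/(2L)$, all $\alpha$ and all $K$, where $L$ is the smoothness constant of $f$ (Theorem 1). Under strong convexity, the round complexity improves from $\kappa/\alpha+1/\alpha^2$ to $\kappa+(\chi+K)/\alpha$, up to logarithms. Here $\kappa$ is the condition number, and $\chi\le\kappa$ measures only the collinearity *between* clients.

- **We separate the two versions.** The private-label version has no such bias, but it can diverge once $\eta L>2\alpha$. The public-label version can diverge once $\eta L>6\alpha$ if it uses top-1 or a shared mask (Theorem 4). A correction computed locally restores large stepsizes under private labels, for every smooth convex $\Phi$ (Theorem 3).

### 1.2 Related work

**Error feedback.** The surrogate update comes from DIANA (Mishchenko et al., 2019) and EF21 (Richtárik et al., 2021). Wang et al. (2022) and Kong et al. (2025) apply it to activations in pipelines. For gradient compression with general contractive compressors, Berg Thomsen et al. (2026) show that the worst-case optimal stepsize of EF21 is $\Theta(\alpha/L)$. Karimireddy et al. (2019) show that error feedback on gradients keeps the iterates near the span of past gradients, which restores the minimum-norm solution in least squares. We show that this conclusion fails for public-label EF-VFL.

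**Vertical FL.** Stanko et al. (2024) and Beznosikov et al. (2026) give accelerated and saddle-point methods with compression. Their bounds multiply the compression factor by parameter-space quantities, and their methods occasionally send uncompressed vectors. Acceleration can improve the dependence on $\kappa$, and we do not claim that EF-VFL is communication-optimal. Wu et al. (2023) obtain delay-independent stepsizes for a different, asynchronous coordinate method. Our correction is a scalar form of the curvature compensation that Bae and Ahn (2026) apply to stale split-learning gradients.

**Implicit bias.** Gradient descent from zero selects the minimum-norm interpolant, and changing its geometry changes the norm (Gunasekar et al., 2018). Closest to our question, Hellkvist et al. (2021) show that feature partitioning changes the generalization of CoCoA. When all blocks are overparameterized, CoCoA with exact local solves stops after one round, at the endpoint $\tau=\infty$ of (1). The penalty in (1) is the co-regularizer of Sindhwani et al. (2005), which Ding et al. (2022) use to move between early and late fusion. Those works add it explicitly. To our knowledge, it has not been shown to arise from compression.

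## 2 Preliminaries

**Definition 1 (Scaled unbiased compressor).** A random map $\mathcal C:\mathbb R^n\to\mathbb R^n$ is scaled unbiased with parameter $\alpha\in(0,1]$ if, for all $u$,
$$\mathbb E\,\mathcal C(u)=\alpha u,\qquad \mathbb E\|\mathcal C(u)\|^2\le\alpha\|u\|^2.$$

Such a map is contractive, since $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\alpha)\|u\|^2$. We use two examples.

- *Bernoulli sparsification* keeps each entry independently with probability $\alpha$.
- *Stochastic quantization* is the $b$-bit compressor used by Valdeira et al. (2024). It rounds each entry, independently and without bias, to an adjacent multiple of $2^{-b}\|u\|$. It then multiplies by $\alpha=(1+\min\{n4^{-b},\sqrt n\,2^{-b}\})^{-1}$. The second-moment bound is Lemma 3.1 of Alistarh et al. (2017).

### 2.1 Error feedback

Write $H=(H_1,\dots,H_K)$, and let $G^t$ be the stacked surrogates. With $\mathcal C$ applied to each client's block,
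$$G^0=\mathcal C(H(x^0)),\qquad G^{t+1}=G^t+\mathcal C(d^t),\qquad d^t:=H(x^{t+1})-G^t.$$
The surrogate error is $e^t:=H(x^t)-G^t$, and the compression noise is $w^t:=\mathcal C(d^t)-\alpha d^t$. Thus
$$G^{t+1}=G^t+\alpha d^t+w^t,\qquad e^{t+1}=(1-\alpha)d^t-w^t.\tag{2}$$

**Assumption 1 (Scaled unbiased).** The compressor satisfies Definition 1 and uses fresh randomness in each round.

**Assumption 2 (Independence).** Different clients use independent randomness.

### 2.2 Problem setup

Except in Theorems 3 and 5, we consider
$$f(x)=\frac12\Big\|\sum_{k=1}^KA_kx_k-y\Big\|^2,\qquad y\in\mathbb R^n.\tag{3}$$
This includes kernel models and linear heads on frozen local networks. Let
$$B=\operatorname{diag}(A_1,\dots,A_K),\qquad S=[I,\dots,I],\qquad A=SB\ne0,\qquad L=\|A\|^2.$$
Then $H(x)=Bx$ and $\Phi(G)=\frac12\|SG-y\|^2$. The surrogate residual is $r^t:=SG^t-y$.

Projecting $y$ onto $\operatorname{range}A$ changes no iterate, so we assume $y\in\operatorname{range}A$. Then $\min f=0$, and the minimizers form the set $X^\star=\{x:Ax=y\}$. Unless stated otherwise, $x^0=0$, so $G^0=0$.

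On $X^\star$ we have $\sum_{j<k}\|A_jx_j-A_kx_k\|^2=K\|Bx\|^2-\|y\|^2$. Hence (1) minimizes $\|x\|^2+\tau\|Bx\|^2$ over $X^\star$, and $x_\tau$ is the unique point satisfying
$$Ax_\tau=y,\qquad (I+\tau B^\top B)x_\tau\in\operatorname{range}A^\top.\tag{4}$$
We write $\|u\|_P^2=u^\top Pu$ and use $\dagger$ for the pseudoinverse.

## 3 The method

With public labels, EF-VFL performs the update
$$x_k^{t+1}=x_k^t-\eta A_k^\top\Big(A_kx_k^t+\sum_{j\ne k}G_j^t-y\Big)=x_k^t-\eta A_k^\top(r^t+e_k^t).$$
With private labels, it uses $r^t$ in place of $r^t+e_k^t$. The exact local representation therefore pulls each client's output toward its own surrogate.

### 3.1 Adapting the method to private labels

Client $k$ knows $e_k^t$ without seeing any label, so it can add this vector to the derivative received from the server. This gives the family
$$x^{t+1}=x^t-\eta B^\top\big(\nabla\Phi(G^t)+\lambda e^t\big),\qquad\lambda\ge0.\tag{5}$$
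On (3), the choice $\lambda=1$ is Algorithm 1 of Valdeira et al. (2024), and $\lambda=0$ is their Algorithm 2. Every member of the family can be run with private labels. "EF-VFL" without qualification means $\lambda=1$.

## 4 Convergence guarantees

Define
$$W=\eta^{-1}I-\lambda B^\top B,\qquad M=W+\frac\lambda\alpha B^\top B=\eta^{-1}(I+\lambda\tau B^\top B).$$
Let $\mathbb E_t$ denote expectation given the history up to $(x^t,G^t)$, and let $v^t=\mathbb E_t\|w^t\|^2$. When time indices are omitted, symbols refer to time $t$, the superscript $+$ refers to time $t+1$, and $\Delta$ denotes the increment. Our theorems rest on three lemmas.

**Lemma 1 (Conservation law).** *For (5) on problem (3), the vector $z:=x-\frac\lambda\alpha M^{-1}B^\top e$ satisfies*
$$M\Delta z=-A^\top r+\frac\lambda\alpha B^\top w.$$

*Proof.* See Appendix B.1.

Thus the component of $Mz^t$ in $\ker A$ is a martingale. This determines the mean limit, once convergence is known.

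**Lemma 2 (One-step identity).** *For any $\xi$, let $Q_\xi:=\|x-\xi\|_W^2+\frac\lambda\alpha\|G-B\xi\|^2$. Under Assumption 1, for (5) with any differentiable $\Phi$,*
$$\mathbb E_t\Delta Q_\xi=-\|\Delta x\|_W^2-2\langle\nabla\Phi(G),B(x^+-\xi)\rangle-\lambda(2-\alpha)\|d\|^2+\frac{\lambda v}\alpha.$$

*Proof.* See Appendix B.2.

The surrogate term in $Q_\xi$ is modelled on the Lyapunov function of DIANA.

**Lemma 3 (Dissipation).** *Let Assumptions 1 and 2 hold, with $\lambda=1$ and $\eta\le1/(2L)$. For $\xi\in X^\star$ and $\theta=1/(16K)$, define*
$$V_\xi:=Q_\xi+\frac{1+\alpha-\theta}{\alpha}\|r\|^2-2\langle Ax-y,r\rangle.$$
*Then $\frac13(Q_\xi+\|r\|^2/\alpha)\le V_\xi\le3(Q_\xi+\|r\|^2/\alpha)$, and*
$$\mathbb E_t\Delta V_\xi\le-\tfrac13\|\Delta x\|_W^2-\tfrac14\|r\|^2-c_1\|d\|^2+c_2v/\alpha.\tag{6}$$
*The constants $c_1=2-\alpha-\theta/4$ and $c_2=2+\alpha-\theta$ satisfy $c_1-(1-\alpha)c_2\ge\theta/2$. Inequality (6) also holds if $w$ in (2) is any square-integrable, conditionally centered noise with conditionally uncorrelated blocks.*

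*Proof.* See Appendix B.3.

For small $\alpha$, both $c_1$ and $c_2$ are close to $2$. The damping from the exact local representation just covers the compression noise, for every number of clients.

### 4.1 A stepsize independent of the compression

Let $\Theta_k=A_kA_k^\top$, and let $\gamma$ be the smallest positive eigenvalue of
$$\Gamma:=AM^{-1}A^\top=\eta\sum_k\Theta_k(I+\tau\Theta_k)^{-1}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\eta\le1/(2L)$, and set $\Lambda=1/\gamma+K/\alpha$. Then EF-VFL satisfies*
$$\mathbb Ef(x^t)\le12\Lambda\exp\Big(-\frac{t}{1152\Lambda}\Big)f(x^0).$$
*Moreover, $\sum_{t\ge1}\mathbb E[y-Ax^t]=\Gamma^\dagger y-y/\alpha$.*

*Proof.* See Appendix C.1.

Taking $y$ to be an eigenvector for $\gamma$ in the last identity shows that the time scale $1/\gamma$ is not an artifact of the proof.

Let $\eta=1/(2L)$, let $\mu$ be the smallest positive eigenvalue of $A^\top A$, and let $\kappa=L/\mu$. Since $M\preceq(2L/\alpha)I$, we always have $1/\gamma\le2\kappa/\alpha$. If $f$ is strongly convex, then
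$$\frac1\gamma=\max_{x\ne0}\frac{\|x\|_M^2}{\|Ax\|^2}\le2\kappa+\frac\chi\alpha,\qquad\chi:=\max_{x\ne0}\frac{\sum_k\|A_kx_k\|^2}{\|\sum_kA_kx_k\|^2}.$$
The constant $\chi$ depends only on the clients' column spaces, and it equals $1$ when they are orthogonal. Compression by a factor up to $\kappa/(\chi+K)$ therefore preserves the round complexity of gradient descent, up to logarithms.

**Table 1.** Guarantees for strongly convex instances of (3), omitting constants and logarithms.

| Analysis | Stepsize | Rounds |
|---|---|---|
| Uncompressed gradient descent | $1/L$ | $\kappa$ |
| Valdeira et al. (2024, Theorem 2), contractive $\mathcal C$ | at most $\alpha/L$ | $\kappa/\alpha+1/\alpha^2$ at best |
| Theorem 1, scaled unbiased $\mathcal C$ | $1/L$ | $\kappa+(\chi+K)/\alpha$ |

### 4.2 The selected model

We now state our main result.

**Theorem 2.** *Under the assumptions of Theorem 1, $x^t$ converges almost surely and in mean square to a random point $x^\infty\in X^\star$, and*
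$$\mathbb Ex^\infty=x_\tau.$$
*Moreover, with $\varrho=\min\{1,\eta L/\alpha\}$,*
$$\mathbb E\|B(x^\infty-x_\tau)\|^2\le43K\varrho^3\|y\|^2.$$

*Proof.* See Appendix C.2.

Solving (4) gives
$$x_{\tau,k}=\eta A_k^\top(I+\tau\Theta_k)^{-1}\Gamma^\dagger y.$$
Compression thus replaces each client's kernel $\Theta_k$ by $\Theta_k(I+\tau\Theta_k)^{-1}$, capping its eigenvalues at $1/\tau$. At $\tau=0$ we recover the centralized solution $A^\dagger y$.

If every $\Theta_k$ is invertible, then $x_{\tau,k}\to A_k^\dagger y/K$ as $\tau\to\infty$. Under heavy compression, the mean predictor is then the average of the predictors that the clients would have trained alone.

### 4.3 Private labels and general convex losses

**Theorem 3.** *Let $f(x)=\Phi(Bx)$, where $\Phi$ is convex and $L_\Phi$-smooth. Run (5) with $\lambda=L_\Phi$ and $\eta=1/(L_\Phi\|B\|^2)$. Under Assumption 1 alone, for every $\xi$,*
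$$\mathbb Ef\Big(\frac1T\sum_{t=1}^Tx^t\Big)-f(\xi)\le\frac{L_\Phi}{2T}\Big(\|B\|^2\|\xi\|^2+\frac{1-\alpha}\alpha\sum_k\|A_k\xi_k\|^2\Big).$$

*Proof.* See Appendix C.3.

This covers the cross-entropy loss and shared masks. The factor $1/\alpha$ multiplies only the size of the local outputs, which can be far smaller than $\|B\|^2\|\xi\|^2$.

### 4.4 When small stepsizes are necessary

**Theorem 4.** *Let $K\ge3$ and $0<\eta L\le1$. In each of the following cases, there is an instance of (3) with $\|A\|^2=L$ on which $\sup_t\mathbb Ef(x^t)=\infty$:*

*(a) $\lambda\in[0,1]$, independent Bernoulli sparsification, and $\eta L>2\alpha(1+\lambda\tau L)$;*

*(b) $\lambda=1$, Bernoulli sparsification with one mask shared by all clients, and $\eta L>6\alpha$;*

*(c) $\lambda=1$, top-1 sparsification (keeping the entry of largest magnitude, so $\alpha=1/n$), $\eta L>6\alpha$, and a suitable $x^0$.*

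*Proof.* See Appendix C.4.

For $\lambda=0$, the iterates stay in $\operatorname{range}A^\top$, so the only minimizer they can approach is $A^\dagger y$. By part (a), this version needs $\eta L\le2\alpha$.

More generally, Lemma 1 shows that the penalty weight of (5) is $\lambda\tau$. Part (a) says that stability on all instances requires $1+\lambda\tau L\ge\eta L/(2\alpha)$. Within this family, a stepsize far above $\alpha/L$ forces a large agreement penalty.

### 4.5 Nearly linear local models

**Theorem 5.** *Let the assumptions of Theorem 1 hold, and let $A$ have full row rank. There are $\delta_0,C>0$, depending on $A_1,\dots,A_K,y,\eta,\alpha$, with the following property. Suppose each $H_k$ is continuously differentiable, $H_k(0)=0$, and*
$$\sup_{x_k}\|\nabla H_k(x_k)-A_k\|\le\delta\le\delta_0.$$
*Then EF-VFL on $f(x)=\frac12\|\sum_kH_k(x_k)-y\|^2$ converges almost surely and in mean square, with*
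$$\mathbb Ef(x^t)\le Ce^{-t/(2304\Lambda)},\qquad\|\mathbb Ex^\infty-x_\tau\|\le C\delta.$$

*Proof.* See Appendix C.5.

## 5 A solvable example

Give each of $n$ samples a label $\sigma_i\in\{\pm1\}$, and let $y=(\sigma_i/\sqrt n)_i$. Each client has one feature proportional to the label. It also has a one-hot sample identifier, which can only memorize:
$$A_k=\sqrt{\ell_k}\,\big[\sqrt{\beta_k}\,y,\ \sqrt{1-\beta_k}\,I\big],\qquad\ell_k>0,\quad\beta_k\in[0,1].$$
Here $L=\sum_k\ell_k$. On a new sample with label $\sigma$, the identifier features vanish, and the prediction is $\beta(x)\sigma$, where $\beta(x)=\sum_k\sqrt{\ell_k\beta_k}\,x_{k,1}$. The test error is $(1-\beta(x))^2$. Training alone, client $k$ would obtain $\beta_k$.

**Proposition 1.** *Under the assumptions of Theorem 1, with either compressor of Section 2,*
$$\mathbb E\beta(x^\infty)=\frac{\sum_k\pi_k\beta_k}{\sum_k\pi_k},\qquad\pi_k:=\frac{\ell_k}{1+\tau\ell_k},\qquad\operatorname{Var}\beta(x^\infty)\le\frac{43K}n.$$

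*Proof.* See Appendix C.6.

Fix the stepsize and *any* number of bits, and let $n\to\infty$. Then $\alpha\to0$ and $\tau\to\infty$, so $\beta(x^\infty)\to\frac1K\sum_k\beta_k$ in mean square. Uncompressed training instead weights client $k$ by $\ell_k$. The difference is therefore visible in a single run, and Table 2 shows that it can go either way.

**Table 2.** Test error for $\ell_1=1$ and $\ell_2=\dots=\ell_K=\varepsilon$, as $n\to\infty$ and then $\varepsilon\to0$. The training loss is zero in all four cases.

| Informative clients | Uncompressed | Quantized EF-VFL |
|---|---|---|
| Only client 1 ($\beta_1=1$, others $0$) | $0$ | $(1-1/K)^2$ |
| All but client 1 ($\beta_1=0$, others $1$) | $1$ | $1/K^2$ |

## 6 Conclusions

Using the exact local representation has two linked effects in EF-VFL. It stabilizes independent scaled unbiased compression at the uncompressed stepsize scale, and it makes compression act as an agreement penalty. Matching the uncompressed training loss therefore does not imply matching the uncompressed predictor.

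Our exact formula requires linear local models, the squared loss and full-batch gradients, and Theorem 5 is only perturbative. The selected model under top-$k$, mini-batches, a trainable fusion model, or substantial feature learning remains open.

## References

- D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- J. Bae, J.-H. Ahn. CoeF-SFL: Preserving collaborative server-client learning with enhanced communication efficiency. arXiv:2609.34360, 2026.
- D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- A. Beznosikov et al. Exploring new frontiers in vertical federated learning: the role of saddle point reformulation. arXiv:2602.15996, 2026.
- T. Castiglia, A. Das, S. Wang, S. Patterson. Compressed-VFL: Communication-efficient learning with vertically partitioned data. ICML, 2022.
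- D. Y. Ding, S. Li, B. Narasimhan, R. Tibshirani. Cooperative learning for multiview analysis. PNAS, 2022.
- S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
- M. Hellkvist, A. Özçelikkale, A. Ahlén. Linear regression with distributed learning: A generalization error perspective. arXiv:2101.09001, 2021.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- B. Kong et al. Clapping: Removing per-sample storage for pipeline parallel distributed optimization with communication compression. arXiv:2509.19029, 2025.
- K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.
- P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
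- V. Sindhwani, P. Niyogi, M. Belkin. A co-regularization approach to semi-supervised learning with multiple views. ICML Workshop on Learning with Multiple Views, 2005.
- S. Stanko, T. Karimullin, A. Beznosikov, A. Gasnikov. Accelerated methods with compression for horizontal and vertical federated learning. arXiv:2404.13328, 2024.
- P. Valdeira, J. Xavier, C. Soares, Y. Chi. Communication-efficient vertical federated learning via compressed error feedback. arXiv:2406.14420, 2024.
- C. Villani. Hypocoercivity. Memoirs of the AMS, 2009.
- J. Wang et al. Fine-tuning language models over slow networks using activation compression with guarantees. arXiv:2206.01299, 2022.
- X. Wu, C. Liu, S. Magnússon, M. Johansson. Delay-agnostic asynchronous coordinate update algorithm. arXiv:2305.08535, 2023.

## Appendix A: Preliminaries

The vectors $x^+$ and $d=e+B\Delta x$ are known at time $t$. Assumption 1 gives
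$$\mathbb E_tw=0,\qquad v\le\alpha(1-\alpha)\|d\|^2.\tag{7}$$
Assumption 2 gives $\mathbb E_t\|Sw\|^2=v$. With $R:=Ax-y$ and $s:=Sd$, we have
$$R^+=r+s,\qquad r^+=r+\alpha s+Sw.\tag{8}$$

Now let $\lambda=1$ and $\eta\le1/(2L)$. Then $\|B\|^2=\max_k\|A_k\|^2\le L$ and $W\succeq LI$. Also, $M\succeq\eta^{-1}I$ and $M\succeq B^\top B/\alpha$. Hence
$$A^\top A\preceq W,\qquad B^\top B\preceq W,\qquad2A^\top A\preceq M,\qquad B^\top B\preceq\alpha\varrho M.\tag{9}$$
The last inequality is equivalent to $BM^{-1}B^\top\preceq\alpha\varrho I$, and it implies $\Gamma\preceq\alpha KI$.

Define the seminorm $|u|^2:=u^\top\Gamma^\dagger u$. For $u\in\operatorname{range}A$, the minimum-norm formula gives $|u|^2=\min\{\|x\|_M^2:Ax=u\}$. For all $x$ and $u$, we therefore have
$$|Ax|\le\|x\|_M,\qquad|u|^2\le\|u\|^2/\gamma,\qquad|\Gamma u|^2\le\alpha K\|u\|^2.\tag{10}$$

## Appendix B: Supporting Lemmas

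### B.1 Proof of Lemma 1

By (2), $\Delta e=-\alpha e+(1-\alpha)B\Delta x-w$. Hence
$$M\Delta z=M\Delta x-\frac\lambda\alpha B^\top\Delta e=\frac{\Delta x}\eta+\lambda B^\top e+\frac\lambda\alpha B^\top w.$$
By (5), the first two terms sum to $-A^\top r$. ∎

### B.2 Proof of Lemma 2

Since $d=e+B\Delta x$, update (5) can be written as $W\Delta x=-B^\top(\nabla\Phi(G)+\lambda d)$. Therefore
$$\begin{aligned}
\Delta\|x-\xi\|_W^2&=-\|\Delta x\|_W^2+2\langle W\Delta x,x^+-\xi\rangle\\
&=-\|\Delta x\|_W^2-2\langle\nabla\Phi(G),B(x^+-\xi)\rangle-2\lambda\langle d,\,d+G-B\xi\rangle.
\end{aligned}$$
By (2),
$$\frac\lambda\alpha\mathbb E_t\Delta\|G-B\xi\|^2=2\lambda\langle d,G-B\xi\rangle+\lambda\alpha\|d\|^2+\frac{\lambda v}\alpha.$$
Adding the two identities proves the claim. ∎

### B.3 Proof of Lemma 3

By (9), $\|R\|^2\le Q_\xi$. The two-sided bound on $V_\xi$ follows from
$$2|\langle R,r\rangle|\le\tfrac23Q_\xi+\tfrac32\|r\|^2\qquad\text{and}\qquad2|\langle R,r\rangle|\le Q_\xi+\|r\|^2.$$

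Lemma 2 and (8) give
$$\begin{aligned}
\mathbb E_t\Delta Q_\xi&=-\|\Delta x\|_W^2-2\langle r,r+s\rangle-(2-\alpha)\|d\|^2+v/\alpha,\\
\mathbb E_t\Delta\|r\|^2&=2\alpha\langle r,s\rangle+\alpha^2\|s\|^2+v,\\
\mathbb E_t\Delta\langle R,r\rangle&=\langle A\Delta x,r\rangle+\alpha\langle r+s,s\rangle.
\end{aligned}$$
These identities use only $\mathbb E_tw=0$ and $\mathbb E_t\|Sw\|^2=v$, so they hold for the general noise in the statement. Combining them,
$$\begin{aligned}
\mathbb E_t\Delta V_\xi={}&-\|\Delta x\|_W^2-2\|r\|^2-2\langle A\Delta x,r\rangle-2\theta\langle r,s\rangle\\
&-\alpha(1-\alpha+\theta)\|s\|^2-(2-\alpha)\|d\|^2+c_2v/\alpha.
\end{aligned}$$
Drop the $\|s\|^2$ term. By (9) and $\|s\|^2\le K\|d\|^2$,
$$2|\langle A\Delta x,r\rangle|\le\tfrac23\|\Delta x\|_W^2+\tfrac32\|r\|^2,\qquad2\theta|\langle r,s\rangle|\le\tfrac14\|r\|^2+\tfrac\theta4\|d\|^2.$$
This proves (6). Finally,
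$$c_1-(1-\alpha)c_2=\alpha^2-\alpha\theta+\tfrac34\theta\ge\tfrac34\theta-\tfrac14\theta^2\ge\tfrac12\theta.\qquad∎$$

## Appendix C: Main Theorems

### C.1 Proof of Theorem 1

**Choosing the comparator.** Let
$$Q_\star=\min_{\xi\in X^\star}Q_\xi,\qquad U=\min_{\xi\in X^\star}V_\xi,\qquad\mathcal E=Q_\star+\|r\|^2/\alpha.$$
Both minima are attained at the same $\xi$. Applying Lemma 3 at this point and using (7), we obtain $\mathcal E/3\le U\le3\mathcal E$ and
$$\mathbb E_t\Delta U\le-\tfrac13\|\Delta x\|_W^2-\tfrac14\|r\|^2-\tfrac1{32K}\|d\|^2.\tag{11}$$

As a function of unconstrained $\xi$, $Q_\xi$ has Hessian $2M$ and is minimized at the vector $z$ of Lemma 1. Put $Z=Az-y$. Since $Q_z\le Q_x=\|e\|^2/\alpha$,
$$Q_\star=Q_z+|Z|^2\le\|e\|^2/\alpha+|Z|^2.\tag{12}$$

**Recovering the slow directions.** The right side of (11) does not contain $|Z|^2$. As in hypocoercivity arguments (Villani, 2009), we perturb the Lyapunov function. Let $Y=Z+r$ and $J=|Y|^2$.

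Lemma 1 gives $\mathbb E_tZ^+=Z-\Gamma r$. The definition of $z^+$, together with (2) and (8), also gives
$$\mathbb E_tZ^+=r+s-q,\qquad q:=\frac{1-\alpha}\alpha AM^{-1}B^\top d.$$
Thus $s=Y-2r-\Gamma r+q$, and
$$\mathbb E_tY^+=Y-\Gamma r+\alpha s=(1+\alpha)Y+p,\qquad p:=-2\alpha r-(1+\alpha)\Gamma r+\alpha q.$$
By (9) and (10), $|q|^2\le\|d\|^2/\alpha$, so
$$|p|^2\le3\Big(\frac{4\alpha^2}\gamma+4\alpha K\Big)\|r\|^2+3\alpha\|d\|^2=12\alpha^2\Lambda\|r\|^2+3\alpha\|d\|^2.$$
Jensen's inequality and Young's inequality now give
$$\mathbb E_tJ^+\ge|Y+(\alpha Y+p)|^2\ge(1+2\alpha)J-2|Y||p|\ge(1+\alpha)J-12\alpha\Lambda\|r\|^2-3\|d\|^2.\tag{13}$$

**Contraction.** Define $\mathcal L=U-J/(192\alpha\Lambda)$, and note that $\alpha\Lambda\ge K\ge1$. We have $J\le2Q_\star+2\|r\|^2/\gamma\le2\alpha\Lambda\mathcal E$, so
$$\mathcal E/4\le\mathcal L\le3\mathcal E.$$
Combining (11) and (13),
$$\mathbb E_t\Delta\mathcal L\le-\tfrac13\|\Delta x\|_W^2-\tfrac3{16}\|r\|^2-\tfrac1{64K}\|d\|^2-\frac J{192\Lambda}.\tag{14}$$
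By (9), $\|e\|^2\le2\|d\|^2+2\|\Delta x\|_W^2$. Also, $|Z|^2\le2J+2\|r\|^2/\gamma$. Hence (12) gives
$$\frac{\mathcal E}{\Lambda}\le\frac2K\big(\|d\|^2+\|\Delta x\|_W^2\big)+\frac{2J}\Lambda+2\|r\|^2.$$
The right side of (14) is therefore at most $-\mathcal E/(384\Lambda)$, and
$$\mathbb E_t\mathcal L^+\le\Big(1-\frac1{1152\Lambda}\Big)\mathcal L.\tag{15}$$
This holds from every state. The rate follows because $2f(x)\le\mathcal E$ and $\mathcal E^0=|y|^2+\|y\|^2/\alpha\le2\Lambda f(x^0)$.

**The accumulated residual.** Since $\mathcal L^+\ge0$, inequalities (14) and (15) show that the second moments of $\Delta x^t$, $r^t$ and $d^t$ decay geometrically. So do those of $e^t$, $w^t$ and $Z^t$.

By induction from (2), $\mathbb EG^t\in\operatorname{range}B$, so $\mathbb Er^t\in\operatorname{range}A$. Summing $\mathbb E\Delta Z=-\Gamma\,\mathbb Er$ from $Z^0=-y$ gives $\sum_{t\ge0}\mathbb Er^t=-\Gamma^\dagger y$. By (8), $\mathbb ER^+=\mathbb Er+\mathbb E\Delta r/\alpha$. Summing this from $r^0=-y$ proves the identity. ∎

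### C.2 Proof of Theorem 2

**The limit.** By the geometric decay just proved, the series $\sum_t\Delta x^t$, $\sum_tr^t$ and $\omega:=\sum_tw^t$ converge almost surely and in mean square. Also, $e^t\to0$, $Ax^\infty=y$ and $\mathbb E\omega=0$. Summing Lemma 1 from $z^0=0$ gives
$$(I+\tau B^\top B)x^\infty=A^\top\nu+\frac\eta\alpha B^\top\omega,\qquad\nu:=-\eta\sum_tr^t.\tag{16}$$
Taking expectations shows that $\mathbb Ex^\infty$ satisfies (4), so it equals $x_\tau$.

Let $u=x^\infty-x_\tau\in\ker A$. Subtracting (4) from (16) and pairing with $u$ gives $\|u\|_M^2=\langle Bu,\omega\rangle/\alpha$. By (9), $\|Bu\|\le\varrho\|\omega\|$. It remains to prove
$$\Sigma:=\mathbb E\|\omega\|^2=\sum_t\mathbb Ev^t\le43K\varrho\|y\|^2.\tag{17}$$

**Bounding the noise by the mean trajectory.** Put
$$\bar D=\sum_t\|\mathbb Ed^t\|^2,\qquad\tilde D=\sum_t\mathbb E\|d^t-\mathbb Ed^t\|^2.$$
Both sums are finite. The centered process $(x^t-\mathbb Ex^t,\,G^t-\mathbb EG^t)$ starts at zero and obeys (2) and (5), with $y=0$ and the same noise $w^t$. Sum (6) for this process with $\xi=0$. Since $V_\xi$ starts at zero and is nonnegative, $c_1\tilde D\le c_2\Sigma/\alpha$.

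By (7), $\Sigma\le\alpha(1-\alpha)(\bar D+\tilde D)$. Hence
$$\Sigma\le\frac{c_1\alpha(1-\alpha)}{c_1-(1-\alpha)c_2}\bar D\le64K\alpha\bar D.\tag{18}$$

**Bounding the mean trajectory.** Define $\xi^0=0$, $p^{-1}=0$, and
$$p^t=\mathbb Ex^{t+1}-\xi^t,\qquad\xi^{t+1}=\xi^t+\alpha p^t.$$
Then $\mathbb EG^t=B\xi^t$, $\mathbb Ed^t=Bp^t$, and $\mathbb Ex^t-\xi^t=(1-\alpha)p^{t-1}$. The expectation of (5) becomes
$$\nabla f(\xi^t)=(1-\alpha)Wp^{t-1}-p^t/\eta.$$
Using $\eta^{-1}I=(1-\alpha)W+\alpha M$, Young's inequality and (9),
$$\begin{aligned}
f(\xi^{t+1})-f(\xi^t)&=\alpha\langle\nabla f(\xi^t),p^t\rangle+\tfrac{\alpha^2}2\|Ap^t\|^2\\
&\le\tfrac{\alpha(1-\alpha)}2\big(\|p^{t-1}\|_W^2-\|p^t\|_W^2\big)-\tfrac34\alpha^2\|p^t\|_M^2.
\end{aligned}$$
Summing gives $\alpha^2\sum_t\|p^t\|_M^2\le\frac23\|y\|^2$. By (9), $\alpha\bar D\le\frac23\varrho\|y\|^2$. Substituting in (18) proves (17). ∎

### C.3 Proof of Theorem 3

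Smoothness and convexity of $\Phi$ at $G$ give
$$f(x^+)-f(\xi)\le\langle\nabla\Phi(G),B(x^+-\xi)\rangle+\tfrac{L_\Phi}2\|d\|^2.$$
Our parameters make $W\succeq0$. By Lemma 2 and (7),
$$\mathbb E_t\Delta Q_\xi\le-2\langle\nabla\Phi(G),B(x^+-\xi)\rangle-\lambda\|d\|^2\le-2\big(f(x^+)-f(\xi)\big).$$
Sum over $t<T$, use $Q_\xi^T\ge0$ and $Q_\xi^0=\|\xi\|_M^2$, and apply Jensen's inequality. ∎

### C.4 Proof of Theorem 4

**Part (a).** Take $n=1$, $y=1$, $A_1=\sqrt L$, and $A_k=0$ for $k\ge2$. Then
$$Sd=Se-\eta L(r+\lambda Se).\tag{19}$$
A transmission resets $e$ to zero, and $r$ is constant between transmissions. Exactly $j$ steps after the last reset, the true residual is therefore $(1-g(j))r$, where
$$g(j):=\eta L\sum_{i=0}^{j-1}(1-\lambda\eta L)^i.$$
The gap $T$ between transmissions is geometric with parameter $\alpha$, so
$$\mathbb Eg(T)=\eta L\sum_{i\ge0}(1-\alpha)^i(1-\lambda\eta L)^i=\frac{\eta L}{\alpha(1+\lambda\tau L)}>2.$$
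Let $m_j=\mathbb P(T=j)(1-g(j))^2$. By Jensen's inequality, $\sum_jm_j>1$.

Put $a_0=1$. For $t\ge1$, let
$$a_t=\mathbb E\big[(Ax^t-y)^2\,\mathbf 1\{\text{transmission at time }t\}\big]=2\alpha\,\mathbb Ef(x^t).$$
Conditioning on the previous reset gives $a_t=\sum_{j=1}^tm_ja_{t-j}$. If $(a_t)$ were bounded, the generating functions would satisfy $a(\zeta)=1+m(\zeta)a(\zeta)<\infty$ for $0<\zeta<1$. This forces $m(\zeta)<1$ for all such $\zeta$, contradicting $\sum_jm_j>1$.

**Part (b).** Take $n=1$, $y=1$ and $A_k=\sqrt{L/K}$ for all $k$. The clients remain identical, and (19) holds with $1/K$ in place of $\lambda$. The argument of part (a) applies because
$$2\alpha(1+\tau L/K)\le2\alpha+\tfrac23\eta L<\eta L.$$

**Part (c).** Take $A_k=\sqrt{L/K}\,I_n$ and identical initial parameters. Each coordinate obeys the recursion of part (b), with
$$g(j)=K\big(1-(1-\eta L/K)^j\big).$$
Since $n\eta L>6$ and $K\ge3$, we have $g(n)\ge n\eta L/(1+n\eta L/K)>2$. Let $m$ be the least integer with $g(m)>2$. Since $g(1)\le1$, we have $2\le m\le n$. Set
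$$\rho=(g(m)-1)^{1/m}>1,\qquad q=g(m)/g(m-1)>1.$$
Because $g(m-1)\le2$, we have $\rho^m\le2q-1<q^2$, so $\rho<q$. The sequence $g$ is positive and concave, so $g(j)/g(j-1)\ge q>\rho$ for $2\le j\le m$. Hence $\rho^{-j}g(j)$ is strictly increasing on $\{1,\dots,m\}$.

Say that a state just before compression has *scale* $c>0$ if $m$ coordinates can be labelled $j=1,\dots,m$ so that
$$|r_j|=c\rho^{-j},\qquad d_{k,j}=-g(j)r_j/K\quad\text{for all }k,$$
and $r$ and $d$ vanish on the other coordinates.

In such a state, every client's top-1 selects the coordinate labelled $m$. Its surrogate residual becomes $(1-g(m))r_m$, of magnitude $c$, and its error becomes zero. After the next gradient step, give this coordinate the label $1$ and increase the other labels by one. The new state has scale $\rho c$.

The initialization $G^0=\mathcal C(Bx^0)$ is a compression step with $r=-y$ and $d=Bx^0$. Choose $y$ and $x^0$ to give it scale $1$. At scale $c$, the true residual $r+Sd$ has an entry of magnitude $c$. Thus $f(x^t)\ge\rho^{2t}/2$. ∎

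### C.5 Proof of Theorem 5

In the linear problem, the pair $(r,e)$ evolves autonomously:
$$d=(I-\eta BB^\top)e-\eta BA^\top r,\qquad r^+=r+S\mathcal C(d),\qquad e^+=d-\mathcal C(d).\tag{20}$$
Since $A$ has full row rank, every pair $(r,e)$ arises from some state and some admissible $y$. Furthermore,
$$R=r+Se,\qquad Z=R-\alpha^{-1}AM^{-1}B^\top e,\qquad Q_z=\min_u\big\{\|u\|_W^2+\alpha^{-1}\|e+Bu\|^2\big\}.$$
So $\mathcal L$ is a quadratic form in $(r,e)$. It is positive definite because $4\mathcal L\ge Q_z+\|r\|^2/\alpha$ and $W\succ0$.

In the nonlinear problem, $\Delta x_k=-\eta\nabla H_k(x_k)^\top(r+e_k)$. For $\delta\le1$, equations (20) remain valid, except that $d$ gains a term $\psi$, known at time $t$, with $\|\psi\|=O(\delta\|(r,e)\|)$. One nonlinear step from $(r,e)$ therefore has the law of one linear step from
$$\big(r,\ e+(I-\eta BB^\top)^{-1}\psi\big).$$
By (15), for small enough $\delta_0$,
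$$\mathbb E_t\mathcal L^+\le\Big(1-\frac1{1152\Lambda}\Big)(1+O(\delta))\mathcal L\le\Big(1-\frac1{2304\Lambda}\Big)\mathcal L.$$
This gives the rate and the convergence. It also bounds $\mathbb E\sum_t\|(r^t,e^t)\|$ and $\mathbb E\|x^\infty\|$ uniformly in $\delta\le\delta_0$.

Summing $\Delta e=-\alpha e+(1-\alpha)\Delta H-w$ gives $\eta\sum_t\mathbb Ee^t=\tau\,\mathbb EH(x^\infty)$. Summing the parameter updates then gives
$$\mathbb Ex^\infty=-\eta A^\top\sum_t\mathbb Er^t-\tau B^\top\mathbb EH(x^\infty)+O(\delta).$$
We also have $\|H(x)-Bx\|\le\delta\|x\|$ and $SH(x^\infty)=y$. Hence $\mathbb Ex^\infty$ satisfies both linear conditions in (4) up to $O(\delta)$. Those conditions have the unique solution $x_\tau$, which proves the claim. ∎

### C.6 Proof of Proposition 1

Let $h_k=\langle y,A_kx_k^\infty\rangle$, so that $\sum_kh_k=1$. Since $x_k^\infty\in\operatorname{range}A_k^\top$ and $\Theta_ky=\ell_ky$, we have $\beta(x^\infty)=\sum_k\beta_kh_k$. Pairing block $k$ of (16) with $A_k^\top y$ gives
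$$h_k=\pi_k\big\langle y,\ \nu+\tfrac\eta\alpha\omega_k\big\rangle.$$
Let $\bar\beta=\sum_k\pi_k\beta_k/\sum_k\pi_k$. Since $\sum_k\pi_k(\beta_k-\bar\beta)=0$,
$$\beta(x^\infty)-\bar\beta=\sum_k\frac{\eta\pi_k}\alpha(\beta_k-\bar\beta)\langle y,\omega_k\rangle.$$
The right side has mean zero. Because $\eta\ell_k\le1$, we have $\eta\pi_k/\alpha\le1$, so each entry of $\omega$ has a coefficient of magnitude at most $1/\sqrt n$.

For both compressors, the entries of $w^t$ are conditionally independent and centered. The entries of $\omega$ are therefore uncorrelated. By (17), the variance is at most $\mathbb E\|\omega\|^2/n\le43K/n$. ∎
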